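# Nets in Concept Lattices: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rice and Siff defined a metric on the concepts of a finite context and used it to select a small part of a large concept lattice. Their selection can miss whole regions of the lattice.

In this paper, we study the cost of computing an *ε-net*, a family of concepts that comes within distance $\varepsilon$ of every concept. Fix $0<\varepsilon<1$, and let $s$ bound the number of objects, the number of attributes, and the size of a smallest $\eta$-net. For absolute constants $c,C>0$, we prove that

- for $\eta=c\varepsilon/\log s$, an $\varepsilon$-net can be computed in time $2^{O(\log^3 s)}$, however many concepts there are
- for $\eta=2^{-\log^\beta s}$ with $0<\beta<1$ fixed, the same algorithm takes time $2^{O(\log^{3-\beta}s)}$
- under the Exponential Time Hypothesis, the exponents $3$ and $3-\beta$ are optimal
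- for $\eta=C\log\log s/\log s$, polynomial time is impossible unless P = NP, and quasi-polynomial time is impossible unless it suffices for all of NP
- for $\eta=c\varepsilon^2\varphi^2/\log s$, an $\varepsilon$-net for the concepts having at least a fraction $\varphi$ of the attributes can be computed in polynomial time.

The algorithms are deterministic, use neither $s$ nor $\eta$, and return a correct net on every context. The lower bounds apply to deterministic algorithms that are correct on every context.

## 1 Introduction

A concept lattice records every pattern in a binary relation, and it is often too large to compute or to read. Rice and Siff [15] proposed using cluster analysis to extract a manageable part of it. They measured the distance between two concepts by the Jaccard distance between their attribute sets, and repeatedly joined the nearest concepts.

Their metric gives a precise meaning to a representative subset: every concept should be close to one that was kept. Their algorithm has no such guarantee (Example 9.1). One can obtain the guarantee by listing the lattice and discarding near-duplicates, but an exponentially large lattice may need only a few representatives (Example 9.2). This leaves a basic question. *If a few concepts represent the lattice, can representatives be found without computing the lattice?*

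The answer depends on how accurate the assumed representation is. If it is more accurate than the requested one by a logarithmic factor, quasi-polynomial time suffices, and we determine the exponent under the Exponential Time Hypothesis (ETH). If the factor is smaller by a doubly logarithmic amount, the task is NP-hard. The algorithms rest on one geometric fact: when objects that each move a concept very little together move it far, the lattice contains exponentially many well-separated concepts.

Section 2 fixes notation. Section 3 constructs separated families of concepts (Theorem 3.1 and Lemma 3.2). Section 4 gives the algorithm for the whole lattice (Theorem 4.1 and Corollary 4.2), and Section 5 gives the polynomial algorithm for frequent concepts (Theorem 5.1). Section 6 proves the lower bounds (Theorem 6.1). Sections 7, 8 and 9 contain a discussion, related work, and examples.

## 2 Concepts and Nets

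A *context* is a relation $R\subseteq\mathcal O\times\mathcal A$ between $n\ge1$ objects and $m\ge1$ attributes. For $X\subseteq\mathcal O$, the *intent* $\sigma(X)$ is the set of attributes shared by all objects of $X$. The *extent* $cl(X)$ is the set of objects having all attributes of $\sigma(X)$. Since $\sigma(cl(X))=\sigma(X)$, extents and intents correspond bijectively, and a corresponding pair is a *concept* [10]. We write $X+g$ for $X\cup\{g\}$ and $X-x$ for $X\setminus\{x\}$. Logarithms have base 2.

For sets of attributes, let
$$\rho(Y,Z)=\frac{|Y\Delta Z|}{|Y\cup Z|},\qquad \rho(\emptyset,\emptyset)=0 .$$
This is a metric ([15], Lemma 3.2). For sets of objects, let $\rho_R(X,X')=\rho(\sigma(X),\sigma(X'))$. If $X\subseteq X'$ and $\sigma(X)\ne\emptyset$, then
$$\rho_R(X,X')=1-\frac{|\sigma(X')|}{|\sigma(X)|}.\tag{1}$$

An *η-net* for a family $\mathbf E$ of extents is a set of extents that comes within distance $\eta$ of every member of $\mathbf E$. If no family is named, $\mathbf E$ is the whole lattice. An extent is *φ-frequent* if its intent has at least $\varphi m$ attributes. Let $N_R(\eta,\varphi)$ be the least size of an $\eta$-net for the $\varphi$-frequent extents, and put $N_R(\eta)=N_R(\eta,0)$. Two extents more than $2\eta$ apart cannot be represented by the same member of an $\eta$-net.

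A set $X$ is *irredundant* if $\sigma(X-x)\neq\sigma(X)$ for each $x\in X$. Let $d$ be the largest size of an irredundant set, or $1$ if that size is $0$, and put
$$\Lambda=\log(2d).$$
Then $d\le\min(n,m)$, and every set of objects has a subset of size at most $d$ with the same intent.

Throughout, $0<\varepsilon<1$. Given a list $\mathbf S$ of extents, $thin(\mathbf S)$ scans the list and keeps each extent that is more than $2\varepsilon/3$ from all those already kept.

**Lemma 2.1** *If $\mathbf S$ is an $\varepsilon/3$-net for $\mathbf E$, then $thin(\mathbf S)$ is an $\varepsilon$-net for $\mathbf E$. It is no larger than any $\varepsilon/3$-net for $\mathbf S$.*

**Proof.** Every member of $\mathbf S$ is within $2\varepsilon/3$ of a kept member, and distinct kept members are more than $2\varepsilon/3$ apart. Both claims follow from the triangle inequality. □

A *net algorithm* is a deterministic algorithm that returns an $\varepsilon$-net on every context. It has *cost $T(s)$ at resolution $\eta(s)$* if, for all sufficiently large $s$, it stops within $T(s)$ steps on every context satisfying
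$$n\le s,\qquad m\le s,\qquad N_R(\eta(s))\le s .$$
A cost bound at one resolution also holds at every smaller resolution.

## 3 Separated Families of Extents

The first result shows that small moves can accumulate only in a lattice that has no small net.

**Theorem 3.1** *Let $X,G\subseteq\mathcal O$ and $\alpha,\theta>0$. Suppose that*
$$\rho_R(X,X+g)\le\theta\ \text{ for each } g\in G,\qquad \rho_R(X,X\cup G)>\alpha .$$
*If $\eta\le\alpha/(1600\Lambda)$, then every $\eta$-net for $\{cl(X\cup H)\mid H\subseteq G\}$ has at least $2^{\alpha/(300\theta)}$ members.*

**Proof.** The net has at least two members, because $\rho_R(X,X\cup G)>2\eta$. We may therefore assume that $\theta\le\alpha$. The set $B_0=\sigma(X)$ is non-empty. For $Y\subseteq B_0$, write $\mu(Y)=|Y|/|B_0|$.

Choose $g_1,g_2,\ldots\in G$ greedily. At step $i$, let $g_i$ maximize the gain $\gamma_i=\mu(B_{i-1}\setminus\sigma(g_i))$, and put $B_i=B_{i-1}\cap\sigma(g_i)$. Stop as soon as the total gain reaches $\alpha/2$. Before each step, $\mu(B_{i-1}\setminus\sigma(G))>\alpha/2$, and at most $d$ members of $G$ suffice to remove this set. Hence
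$$\theta\ge\gamma_1\ge\gamma_2\ge\cdots>\frac{\alpha}{2d}\ge\frac{\theta}{2d}.$$

For $j\ge0$, let *phase $j$* consist of the steps with $(3/4)^{j+1}\theta<\gamma_i\le(3/4)^j\theta$, and let $w_j$ be their total gain. At most $1+\Lambda/\log(4/3)\le4\Lambda$ phases are non-empty. Some phase satisfies
$$w_j\ge\frac{\alpha}{16\Lambda}\qquad\text{and}\qquad w_j\ge\frac{\alpha}{16}\Big(\frac34\Big)^j,\tag{2}$$
since the phases violating either one of these inequalities contribute less than $\alpha/4$ in total.

Fix such a phase. Let $r$ be its number of steps, and put $\gamma=(3/4)^j\theta$. Since $r\gamma\ge w_j$, (2) gives
$$r\gamma\ge\frac{\alpha}{16\Lambda},\qquad r\ge\frac{\alpha}{16\theta}.\tag{3}$$

Let $B$ be the current intent when the phase begins, and put $F_i=B\setminus\sigma(g_i)$ for each step $i$ of the phase. By the greedy choice, $\mu(F_i)\le\gamma$. The union of the $F_i$ has measure at least $3r\gamma/4$. The attributes lying in exactly one $F_i$ therefore have measure at least
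$$2\mu\Big(\bigcup F_i\Big)-\sum\mu(F_i)\ge r\gamma/2 .$$
Let $I$ be the set of steps $i$ for which the part of $F_i$ lying in no other $F_{i'}$ has measure at least $\gamma/4$. Then $|I|\gamma+(r-|I|)\gamma/4\ge r\gamma/2$, so $|I|\ge r/3$.

For $H\subseteq I$, the set $Y_H=B\setminus\bigcup_{i\in H}F_i$ is the intent of a member of the given family, and
$$\rho(Y_H,Y_{H'})\ge\mu(Y_H\Delta Y_{H'})\ge\frac\gamma4\,|H\Delta H'| .$$
By (3), $\eta\le r\gamma/100\le\gamma|I|/32$. If $Y_H$ and $Y_{H'}$ have the same representative in the net, it follows that $|H\Delta H'|\le8\eta/\gamma\le|I|/4$.

By Hoeffding's inequality, at most a fraction $e^{-|I|/8}$ of the subsets of $I$ are this close to a fixed subset. The net therefore has at least
$$e^{|I|/8}\ge e^{\alpha/(384\theta)}\ge 2^{\alpha/(300\theta)}$$
members. □

The second result concerns sets in which every object matters. Call $X$ *θ-irredundant* if $\rho_R(X-x,X)\ge\theta$ for each $x\in X$.

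**Lemma 3.2** *Suppose $N\ge2$, $N_R(\eta)\le N$, and $0<16\eta\le\theta\le1/(4\log N)$. Then every $\theta$-irredundant set $X$ satisfies*
$$|X|\le(\log N)\left(1+\frac{\log m}{\log(\theta/(8\eta))}\right).$$

**Proof.** Assume $X\neq\emptyset$, and put $b=\lfloor\log N\rfloor$. For $x\in X$, let $E_x=\sigma(X-x)\setminus\sigma(X)$, and define $v(X)=\min_x|E_x|$. Then $1\le v(X)\le m$. Write $v=v(X)$. We claim that
$$H\subseteq X\ \text{ and }\ |\sigma(X\setminus H)|\le\frac{v}{4\eta}\quad\Longrightarrow\quad|H|\le b.\tag{4}$$
For $H'\subseteq H$, the intent $\sigma(X\setminus H')$ contains $E_x$ if $x\in H'$ and is disjoint from $E_x$ otherwise. These $2^{|H|}$ intents all lie in $\sigma(X\setminus H)$, so they are pairwise at least $4\eta$ apart. This proves (4).

For $0\le i\le b+1$, put
$$t_i=\frac{v}{8\eta}(1-\theta)^{-i}.$$
Since $\theta(b+1)\le1/2$, each $t_i\le v/(4\eta)$. Choose the largest $i\le b+1$ for which some $i$-element set $H\subseteq X$ satisfies $|\sigma(X\setminus H)|\le t_i$. An object $x$ attaining $v$ has $|\sigma(X-x)|\le v/\theta\le t_1$, so such an $i\ge1$ exists. By (4), $i\le b$.

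Put $X'=X\setminus H$. By maximality, each $x\in X'$ satisfies
$$|\sigma(X'-x)|>t_{i+1}=\frac{t_i}{1-\theta}.$$
Thus $X'$ is $\theta$-irredundant. If it is non-empty, then
$$v(X')>t_{i+1}-t_i\ge\frac{\theta}{8\eta}\,v(X).$$

Repeat this construction until the set is empty. Each repetition removes at most $b$ objects. Since $v$ stays between $1$ and $m$, there are at most $1+\log m/\log(\theta/(8\eta))$ repetitions. □

## 4 Net Algorithm

Put $\alpha=\varepsilon/3$. For a set $X$ and an object $g$, define
$$G(X,g)=\{h\in\mathcal O\mid\rho_R(X,X+h)\le\rho_R(X,X+g)\}.$$
This set contains $X$. Call $g$ *near* $X$ if $\rho_R(X,G(X,g))\le\alpha$, and *far* from $X$ otherwise. Let $J(X)$ be the set of near objects. The sets $G(X,g)$ are nested, so
$$X\subseteq J(X),\qquad\rho_R(X,J(X))\le\alpha.\tag{5}$$
An object that leaves $\sigma(X)$ unchanged is near. Hence $|\sigma(X+g)|<|\sigma(X)|$ whenever $g$ is far.

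The algorithm is the following.

```
S ← {∅}                                              – 1
while (S has an unprocessed member X) do             – 2
  for each object g that is far from X do            – 3
    if (some x ∈ X has |σ(X+g−x)| < |σ(X)|)          – 4
      then S ← S ∪ {X+g−x} for one such x            – 5
      else S ← S ∪ {X+g}                             – 6
return thin({cl(X) | X ∈ S})                         – 7
```

It ignores the near objects, because even together they move $X$ by at most $\alpha$. A far object is exchanged for a member of $X$ if that shrinks the intent, and is added to $X$ otherwise. Each set is processed once.

**Theorem 4.1**

(a) *On every context, the algorithm returns an $\varepsilon$-net with at most $N_R(\varepsilon/3)$ members.*

(b) *Suppose $N\ge2$, $0<\eta\le\varepsilon/(4800\Lambda)$, and $N_R(\eta)\le N$. Then every member of $S$ has at most*
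$$k=1+900\,\varepsilon^{-1}\log N\,\log m$$
*objects, and the running time is at most $(n+1)^{2k}$ times a polynomial in $n$ and $m$.*

(c) *If in addition $\eta\le(\varepsilon/(7200\log N))^2$, then (b) holds with*
$$k=(\log N)\left(1+\frac{2\log m}{\log(1/\eta)}\right).$$

**Proof.** (a) Let $C$ be an extent. Among the members of the final family $S$ contained in $C$, choose $X$ with $|\sigma(X)|$ least. If some $g\in C$ were far from $X$, line 5 or 6 would produce a subset of $C$ with a smaller intent. Hence $X\subseteq C\subseteq J(X)$, and (5) gives $\rho_R(X,C)\le\alpha$. Now apply Lemma 2.1.

(b) Put $\theta=\alpha/(300\log N)$. If $g$ is far from $X$, then Theorem 3.1, applied to $G(X,g)$ with step bound $\rho_R(X,X+g)$, shows that
$$\rho_R(X,X+g)\ge\theta.\tag{6}$$

Each member of $S$ arises from $\emptyset$ by exchanges (line 5) and additions (line 6). An exchange preserves the number of objects and decreases the size of the intent. By (1) and (6), an addition multiplies that size by at most $1-\theta$. The intent is non-empty before the last addition, so there are at most $1+(\ln m)/\theta\le k$ additions.

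Thus $|S|\le(n+1)^k$. Comparing all pairs of members is enough to maintain and thin $S$, which gives the time bound.

(c) Suppose line 6 produces $X'=X+g$. The test on line 4 failed, so $|\sigma(X'-x)|\ge|\sigma(X)|$ for every $x\in X'$. By (6), $X'$ is $\theta$-irredundant.

The extra hypothesis says that $\eta\le(\theta/8)^2$. Hence $16\eta\le\theta$ and $\theta/(8\eta)\ge\eta^{-1/2}$, and Lemma 3.2 gives $|X'|\le k$. Only line 6 increases the number of objects, so the bound holds throughout $S$. □

Taking $N=s$ and using $\Lambda\le2\log s$ gives the following result.

**Corollary 4.2** *For fixed $\varepsilon$, the algorithm has cost $2^{O(\log^3s)}$ at resolution $\varepsilon/(10^4\log s)$. For each fixed $0<\beta<1$, it has cost $2^{O(\log^{3-\beta}s)}$ at resolution $2^{-\log^\beta s}$.*

## 5 Frequent Concepts

The preceding algorithm keeps similar sets until the end, because a small difference between two large intents may determine a very small intent later. If only frequent concepts are wanted, similar sets can be merged as they appear.

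Let $0<\varphi\le1$, and now put $\alpha=\varepsilon\varphi/8$. In the following algorithm, $S$ is a family of intents.

```
θ ← α                                                      – 1
S ← {𝒜}                                                    – 2
while (S has an unprocessed member B) do                   – 3
  G ← {g ∈ 𝒪 : |B \ σ(g)| ≤ θm}                            – 4
  if (|B \ σ(G)| > αm) then { θ ← θ/2; restart at 2 }      – 5
  for each object g do                                     – 6
    Y ← B ∩ σ(g)                                           – 7
    if (|Y| ≥ φm/2 and |Y Δ Z| > αθm/2 for all Z ∈ S)      – 8
      then S ← S ∪ {Y}                                     – 9
return thin(extents of the members of S)                   – 10
```

**Theorem 5.1**

(a) *On every context, the algorithm returns an $\varepsilon$-net for the $\varphi$-frequent extents with at most $N_R(\varepsilon/3,\varphi/2)$ members.*

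(b) *Suppose $N\ge2$ and $N_R(\eta,\varphi/4)\le N$, where*
$$\eta\le\frac{\varepsilon^2\varphi^2}{2\cdot10^5\,\log(2dN)} .$$
*Then the algorithm uses $O(nmN^2\log\log(4N))$ operations.*

**Proof.** (a) No restart occurs once $\theta m<1$, so the algorithm terminates. Consider the final $\theta$ and $S$, and let $C$ be a $\varphi$-frequent extent with intent $Y$. Starting from $B_0=\mathcal A$, we construct members $B_i$ of $S$ such that
$$|B_i|\le m-i\theta m/2,\qquad|Y\setminus B_i|\le i\alpha\theta m/2.\tag{7}$$
These inequalities imply $i\le2/\theta$ and $|Y\setminus B_i|\le\alpha m$.

Suppose some $g\in C$ satisfies $|B_i\setminus\sigma(g)|>\theta m$. The set $B_i\cap\sigma(g)$ contains $B_i\cap Y$, so it has at least $(\varphi-\alpha)m\ge\varphi m/2$ attributes. By lines 8 and 9, some $B_{i+1}\in S$ differs from it in at most $\alpha\theta m/2$ attributes. This choice preserves (7).

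The construction must stop at some $B=B_i$. The set $G$ computed for $B$ on line 4 then contains $C$. Since line 5 caused no restart,
$$|B\setminus Y|\le|B\setminus\sigma(G)|\le\alpha m .$$
Therefore $\rho(B,Y)\le2\alpha/\varphi<\varepsilon/3$. Every member of $S$ has at least $\varphi m/2$ attributes, so Lemma 2.1 proves (a).

(b) Suppose line 5 causes a restart at $B$, and let $X$ be the extent of $B$. Choose a minimal $G_0\subseteq G$ with $|B\setminus\sigma(G_0)|>\alpha m$. By minimality,
$$|B\setminus\sigma(G_0)|\le(\alpha+\theta)m\le\varphi m/4 .$$
Hence all the extents $cl(X\cup H)$ with $H\subseteq G_0$ are $\varphi/4$-frequent. Theorem 3.1, with parameters $\alpha m/|B|$ and $\theta m/|B|$, gives $\theta\ge\alpha/(300\log N)$.

Every value of $\theta$ used is therefore at least $\alpha/(600\log N)$, and there are $O(\log\log(4N))$ restarts. At all times, distinct members of $S$ are at distance greater than
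$$\frac{\alpha\theta}{2}\ge\frac{\alpha^2}{1200\log N}\ge2\eta .$$
Thus $|S|\le N$, and each pass takes $O(nmN^2)$ operations. □

## 6 Hard Contexts

This section shows that the running times in Corollary 4.2 are essentially optimal and that its first resolution is nearly optimal. We use ETH in the form that 3-SAT with $M$ clauses has no deterministic algorithm running in time $2^{o(M)}$ [13]. No restriction is placed on the size of the net returned.

**Theorem 6.1** *There is an absolute constant $C$ such that the following hold for every fixed $0<\varepsilon<1$.*

(a) *At resolution $C\log\log s/\log s$, no net algorithm has polynomial cost unless P = NP. None has cost $2^{(\log s)^{O(1)}}$ unless every problem in NP is solvable in quasi-polynomial time.*

(b) *Assume ETH, and fix $0<\beta<1$ and $\kappa>0$. No net algorithm has cost $2^{O(\log^{3-\beta-\kappa}s)}$ at resolution $2^{-\log^\beta s}$. None has cost $2^{O(\log^{3-\kappa}s)}$ at resolution $\varepsilon/(10^4\log s)$.*

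(c) *Assume ETH, and fix an integer $a\ge1$. Put $\eta=(\log s)^{-a}$ and $\varphi=\eta^C$. No deterministic algorithm that always returns an $\varepsilon$-net for the $\varphi$-frequent extents runs in time polynomial in $s$ whenever $n,m,N_R(\eta)\le s$.*

The proof uses two standard results.

- *Short PCPs* [9]. There is a constant $0<\delta<1$ and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas with $M\le M_0(\log M_0)^{O(1)}$ clauses, with the following property. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become *δ-unsatisfiable*: no assignment satisfies more than $(1-\delta)M$ clauses.
- *Expanders* ([4], Chapter 21). For every $\lambda>0$ there is a $D\ge2$ such that, for each $M$, one can construct in polynomial time a $D$-regular multigraph on $M$ vertices whose transition matrix has all non-trivial eigenvalues in $[-\lambda,\lambda]$.

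Fix a formula produced by the first result, and place such a graph on its $M$ clauses, with $\lambda=\delta/28$. A *$t$-walk* is a walk with $t$ vertices. Counting multiplicity, there are $MD^{t-1}$ of them. The first lemma is the usual estimate for such walks.

**Lemma 6.2** *If $f$ maps the clauses to $[0,h]$ and has mean $\mu$, then the mean of $f(c_1)\cdots f(c_t)$ over all $t$-walks is at most $(\mu+\lambda h)^t$.*

**Proof.** Use the inner product of the uniform distribution. Let $\Pi$ be the transition matrix, and let $H$ be multiplication by $\sqrt f$. The mean equals $\langle\sqrt f,(H\Pi H)^{t-1}\sqrt f\rangle$. The matrix $\Pi$ is the projection onto constants plus an operator of norm at most $\lambda$. Hence $H\Pi H$ has norm at most $\mu+\lambda h$. Finally, $\langle\sqrt f,\sqrt f\rangle=\mu$. □

Our contexts have two kinds of attributes. *Test attributes* check a truth assignment. *Gate attributes* outweigh the tests until the variables of nearly all clauses have been assigned.

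We give attributes positive rational weights, write $\|Y\|$ for the weight of $Y$, and compute $\rho$ with weights in place of cardinalities. Clearing denominators and replacing each attribute by the resulting number of copies gives an ordinary context with the same lattice and distances.

Let $p>\max(6,3/(1-\varepsilon))$ be an integer. Let $q$ be least with $(1-\delta/4)^q\le p^{-2}$, and put
$$\nu=MD^{q-1},\qquad K=7^qp^2 .$$
Then $q=O(\log p)$ and $K=p^{O(1)}$, with absolute constants.

A *gate* consists of a set $W$ of *positions*, each labelled by a set of clauses, and a set of weighted gate attributes. Each gate attribute is *deleted* by a specified set of positions. One of them, the *core*, has weight $1$ and is deleted by no position.

For $P\subseteq W$, let $\Gamma(P)$ be the set of gate attributes deleted by no member of $P$. Call $P$ *sparse* if its labels together contain fewer than $(1-\delta/14)M$ clauses. The gate has *order* $N$ if

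- (G1) $\|\Gamma(W)\|\le2$,
- (G2) $\|\Gamma(P)\|\ge K$ for every sparse $P$,
- (G3) there are at most $N$ sets of attributes such that every $\Gamma(P)$ is within $8/p$ of one of them.

A gate determines a context $R$ as follows.

- An object is a position together with a truth assignment to the variables occurring in its label. It has the gate attributes that its position does not delete.
- A test attribute is a $q$-walk $(c_1,\ldots,c_q)$ together with, for each $i$, an assignment to the variables of $c_i$ that satisfies $c_i$. Its weight is $p/\nu$.
- An object has a test attribute if it agrees with each of these $q$ assignments on their shared variables.

The tests have total weight at most $7^qp=K/p$. The *test share* of an intent is the fraction of its weight carried by tests.

**Lemma 6.3** *Suppose the gate has order $N$.*

(a) *If the formula is $\delta$-unsatisfiable, then every intent has test share at most $1/p$, and $N_R(18/p)\le N$.*

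(b) *If the formula is satisfiable, then every $\varepsilon$-net has a member whose intent has test share greater than $1/p$.*

**Proof.** (a) Let $X$ be a set of objects and $P$ the set of their positions. Then $\sigma(X)$ consists of $\Gamma(P)$ and some tests. If $P$ is sparse, (G2) bounds the test share by $1/p$.

Suppose $P$ is not sparse. Let $f(c)\le7$ count the satisfying assignments of the clause $c$ that agree with every object of $X$. Form a total assignment by giving each variable mentioned in $X$ one of the values it receives there, and setting the others arbitrarily.

If $c$ occurs in a label of $P$, then $f(c)\le1$, and $f(c)=0$ unless this total assignment satisfies $c$. The mean of $f$ is thus at most
$$(1-\delta)+7\cdot\frac{\delta}{14}=1-\frac\delta2 .$$
By Lemma 6.2, the tests in $\sigma(X)$ weigh at most $p(1-\delta/4)^q\le1/p$. The core has weight $1$, so the test share is again at most $1/p$.

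Consequently $\rho(\sigma(X),\Gamma(P))\le1/p$, and every intent is within $9/p$ of one of the sets in (G3). For each of these sets, choose one intent within $9/p$ of it, if there is one. The corresponding extents form an $18/p$-net.

(b) At every position, choose the object that agrees with a fixed satisfying assignment. The intent $Y$ of these objects contains a test for every $q$-walk, so $\|Y\|\ge p$. By (G1), its gate attributes weigh at most $2$. If $\rho(Y,Y')\le\varepsilon$, the tests in $Y'$ weigh at least
$$\|Y\cap Y'\|-2\ge\Big(1-\varepsilon-\frac2p\Big)\|Y\cup Y'\|>\frac{\|Y'\|}{p}.\qquad\square$$

Suppose now that a net algorithm has cost $T(s)$ at resolution $\eta(s)$, and that the unweighted context satisfies
$$n,m,N\le s,\qquad18/p\le\eta(s).\tag{8}$$
Run the algorithm for $T(s)$ steps. Declare the formula satisfiable if the algorithm has not stopped, or if some returned concept has test share greater than $1/p$. Otherwise declare it unsatisfiable. By Lemma 6.3, this answer is correct. It remains to construct suitable gates.

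**Lemma 6.4** *There is a gate of order $O(p\log p)$ whose context satisfies $n,m\le M^3p^{O(p)}$.*

**Proof.** Let $r$ be least with $2^r\ge2pK$, and put $L=pr$. Let $t$ be least with $(1-\delta/28)^t\le2^{-L-1}$. Then $L+1\le t=O(p\log p)$.

The positions are the $t$-walks, each labelled by its clauses. Put $z=\lceil\log|W|\rceil\ge L$, and identify $W$ with a subset of the field $\mathbb F$ of order $2^z$. For $j\ge0$, put
$$\omega_j=2^{\lfloor j/p\rfloor}/p .$$
For $1\le j\le L$, choose $V_j\subseteq\mathbb F$ of size $2^j$. *Layer $j$* has one attribute of weight $\omega_j/4^z$ for each $(\xi,\zeta)\in\mathbb F^2$. Position $w$ deletes this attribute if $\xi w+\zeta\in V_j$.

Fix $P\subseteq W$. For a uniformly random attribute of layer $j$, the number of members of $P$ deleting it has mean $\mu_j=|P|2^{j-z}$. Its variance is at most $\mu_j$, since the values $\xi w+\zeta$ are pairwise independent. By the inequalities of Markov and Chebyshev,
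$$\text{the deleted fraction of layer }j\text{ is at most }\mu_j,\text{ and the surviving fraction is at most }1/\mu_j.\tag{9}$$

If $P$ is sparse, apply Lemma 6.2 to the indicator of the clauses in its labels. This gives $|P|\le(1-\delta/28)^t|W|$, so $\mu_L\le1/2$. Hence $\|\Gamma(P)\|\ge\omega_L/2\ge K$, which proves (G2).

For arbitrary $P$, let $i$ be the largest index in $\{1,\ldots,L\}$ with $\mu_i\le1$, or $0$ if there is none. Let $Z_i$ consist of the core and layers $1,\ldots,i$. The weights are non-decreasing, so
$$\|Z_i\|\ge1+\sum_{0\le j<p\lfloor i/p\rfloor}\omega_j=2^{\lfloor i/p\rfloor}=p\,\omega_i .$$
By (9), $\|Z_i\setminus\Gamma(P)\|\le2\omega_i$. Also $\mu_{i+h}>2^{h-1}$ and $\omega_{i+h}\le2^{\lceil h/2\rceil}\omega_i$ for $1\le h\le L-i$. Therefore
$$\|\Gamma(P)\setminus Z_i\|\le\omega_i\sum_{h\ge1}2^{\lceil h/2\rceil+1-h}=6\omega_i .$$
Thus $\rho(\Gamma(P),Z_i)\le8/p$, which proves (G3) with $L+1$ sets. For $P=W$ we have $\mu_1>1$, so $i=0$ and $\|\Gamma(W)\|\le1+6/p\le2$. This proves (G1).

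Finally, $n\le8^t|W|$ and $|W|=Mp^{O(p)}$. The total weight is $p^{O(1)}$, and $p\nu4^z$ is a common denominator. The size bounds follow. □

**Lemma 6.5** *Let $\ell,u$ be positive integers with $M\le\ell u^2$. There is a gate of order $\ell2^u$ whose context has $n\le\ell u8^u$, total weight at most $p^{O(1)}(2up)^\ell$, and $m\le Mp^{O(1)}(2up)^\ell$.*

**Proof.** The positions are the pairs $(i,j)$ with $0\le i<\ell$ and $1\le j\le u$. Distribute the clauses among their labels, at most $u$ to each. Put $Q=2up$. Position $(i,j)$ has its own gate attribute, of *level* $i$ and weight $KQ^i$, which it alone deletes.

Only the core lies in $\Gamma(W)$, so (G1) holds. A sparse set omits a position, so (G2) holds.

For $P\ne W$, let $i$ be the highest level that meets $\Gamma(P)$. Let $Z$ consist of the core and the surviving attributes of level $i$. All lower levels together weigh at most $2uKQ^{i-1}=KQ^i/p$. Hence $\rho(\Gamma(P),Z)\le1/p$. Including $\Gamma(W)$, there are at most $\ell(2^u-1)+1\le\ell2^u$ such sets, which proves (G3).

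The size bounds follow by summing the weights and using $\nu$ as a common denominator. □

**Proof of Theorem 6.1** We may assume that $M$ is large. In each case the context can be constructed in time polynomial in $s$.

(a) Let $p$ be least with $p^p\ge M$, so that $p^p\le M^2$. Use Lemma 6.4 and put $s=p^{cp}$, where $c$ is a sufficiently large absolute integer. Then $n,m\le s\le M^{2c}$, and the order of the gate is at most $\log s$. Moreover,
$$\frac{\log\log s}{\log s}\ge\frac1{cp}.$$
Thus (8) holds if $C\ge18c$. A polynomial or quasi-polynomial cost would give an algorithm of the same kind for 3-SAT.

(b) By increasing $\beta$ slightly and decreasing $\kappa$, we may assume that both are rational and that $\kappa<1$. Choose an integer $c\ge4$ with $c^\beta<c/2$. Use Lemma 6.5 with
$$u=\lceil M^{1/(3-\beta)}\rceil,\qquad\ell=\lceil u^{1-\beta}\rceil,\qquad p=2^{\lfloor cu^\beta/2\rfloor},\qquad s=2^{cu}.$$
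Then $M\le\ell u^2$, and
$$\log n\le(3+o(1))u,\qquad\log m\le(c/2+o(1))u,\qquad\log N\le(1+o(1))u .$$
The choice of $c$ gives $18/p\le2^{-(cu)^\beta}$, so (8) holds.

A cost of $2^{O(\log^{3-\beta-\kappa}s)}$ would decide the formula in time $2^{O(M^{1-\kappa/3})}$. This is $2^{o(M_0)}$, contrary to ETH. For the second assertion, apply the first with both parameters equal to $\kappa/2$, and note that $2^{-\log^{\kappa/2} s}\le\varepsilon/(10^4\log s)$ for large $s$.

(c) Use Lemma 6.5 with $\ell=1$, $u=\lceil\sqrt M\rceil$, $s=2^{4u}$, and $p=18(4u)^a$. Then (8) holds. The total weight is $p^{O(1)}$, which is at most $\eta^{-C}$ for a sufficiently large absolute $C$.

Every intent contains the core, so every extent is $\varphi$-frequent. The algorithm must therefore return a net for the whole lattice. A polynomial running time would decide the formula in time $2^{O(\sqrt M)}$, contrary to ETH. □

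## 7 Discussion

For fixed $\varepsilon$, the results for the whole lattice are summarized below.

| Resolution $\eta(s)$ | Cost of computing an $\varepsilon$-net |
|---|---|
| $C\log\log s/\log s$ | NP-hard, in the sense of Theorem 6.1(a) |
| $\varepsilon/(10^4\log s)$ | $2^{O(\log^3s)}$, exponent optimal under ETH |
| $2^{-\log^\beta s}$, $0<\beta<1$ | $2^{O(\log^{3-\beta}s)}$, exponent optimal under ETH |

The three logarithms have separate sources. An intent can shrink through about $\log m/\log(1/\eta)$ scales. About $\log N$ objects can matter at each scale, and naming an object takes $\log n$ bits. The gate in Lemma 6.5 realizes all three at once. Restricting attention to frequent concepts removes the hidden scales, provided that the resolution is fine enough relative to $\varphi$. Theorem 6.1(c) shows that some such proviso is necessary under ETH.

Two questions remain open. The first is whether the factor $\log\log s$ between the first two rows can be removed. The second is whether the lower bounds extend to algorithms that may return an incorrect answer when no small $\eta$-net exists. We have not optimized the constants or tested the algorithms on data.

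## 8 Related Work

The metric on concepts, and the aim of using it to extract a tractable part of the lattice, come from Rice and Siff [15]. Exact enumeration takes time polynomial in the size of the context and the number of concepts [10]. Frequent concepts form the iceberg lattices of Stumme et al. [17], with objects and attributes interchanged.

The closest algorithmic work is that of Xin, Han, Yan, and Cheng [19]. They use the same distance for frequent patterns, with items as objects and transactions as attributes, and also require a representative to contain the patterns it represents. They prove that minimizing the number of representatives is NP-hard and give greedy algorithms. Liu, Zhang, and Wong [14] improve these algorithms, and Afrati, Gionis, and Mannila [1] study a different covering objective. Strozecki ([16], Section 9.2) discusses approximate representation as a general goal in enumeration. We know of no earlier bound on the time to compute a net in terms of the input size and a covering number that can be much smaller than the lattice. Theorem 6.1 differs from hardness of minimization in that it applies to finding any net.

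Our $\theta$-irredundant sets are a relative version of the free sets of Boulicaut, Bykowski, and Rigotti [6]. Boley, Horváth, and Wrobel [5] study a related strengthening of closedness. Albano and Chornomaz [2] show that large concept lattices contain large Boolean suborders, and Section 3 finds Boolean suborders that remain visible at a given resolution.

Several techniques are borrowed. Thinning is the standard argument for metric $k$-center problems [11]. Merging similar states in Section 5 follows the idea of approximation schemes for knapsack [12]. Grouping by geometric scales, in both upper and lower bounds, appears in the work of Demaine et al. [8] on unique coverage, and the greedy sequence in Theorem 3.1 is the one used for set cover [7]. Amplification by expander walks follows Alon et al. [3]. Hashing at geometrically spaced densities follows Valiant and Vazirani [18].

## 9 Examples

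**Example 9.1** Let $U$ and $V$ be disjoint sets of $h\ge1$ attributes, and let $a$ be one further attribute. Take objects $1,2,3,4$ with attribute sets $U\cup\{a\}$, $U$, $V\cup\{a\}$, and $V$. The lattice has seven concepts.

The algorithm of [15] first joins the two pairs at distance $1/(h+1)$, obtaining the intents $U$ and $V$, and then joins these to obtain $\emptyset$. It misses the intent $\{a\}$, which is at distance at least $h/(h+1)$ from every cluster produced. Thus its output need not be an $\varepsilon$-net for any fixed $\varepsilon<1$. In the algorithm of Section 4, object $3$ is far from $\{1\}$, and line 6 produces the missing extent $\{1,3\}$.

**Example 9.2** Start with a context that has $N$ concepts, each with at least $h$ attributes, and append at most $\eta h$ arbitrary attributes. Two intents with the same original part are within distance $\eta$, so the new context satisfies $N_R(\eta)\le N$. If $j$ of the new attributes are each missing from exactly one object, and these objects are distinct, then the new lattice has at least $2^j$ concepts.
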